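# Convergence of the Matching Criterion in Mixture Importance Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Berger (1991) fit a mixture of multivariate $t$ densities to an integrand $f(\theta)$ by minimizing a Monte Carlo estimate of the squared variation coefficient of the weights. The theorem supporting their algorithm says that, on a compact parameter set and under continuity and domination conditions, the estimated minimum converges to the true minimum. A short, self-contained proof is obtained by applying Fatou's inequality to a single sum of squares. It needs only a compact parameter set and a nonnegative $f$ that has finite positive integral and is continuous almost everywhere. The domination condition is thus unnecessary. No uniform law of large numbers is used, and an example shows that the uniform convergence invoked in the original proof can fail under the original hypotheses.

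Key Words: Fatou's lemma, Mixture, Sample average approximation, Stratified importance sampling, Variation coefficient.

## 1 Introduction

A posterior expectation is a ratio

$$E\varphi=\frac{\int\varphi(\theta)f(\theta)d\theta}{\int f(\theta)d\theta},\tag{1}$$

where $\theta\in R^p$ and $f$ is an unnormalized density. Importance sampling estimates (1) by drawing from a density $g$ and attaching the weight $w=f/g$ to each draw. For multimodal $f$, Oh and Berger (1991, 1993) take $g$ to be a mixture of $t$ densities. They choose its parameters by minimizing the estimated squared variation coefficient of $w$, computed from a fixed table of random variates.

Theorem A.3 of their 1991 report, the version referred to throughout, justifies this algorithm: the estimated minimum tends to the true one as the table grows. We take it as the main theorem of the report. The other substantial result there, on asymptotic normality, is treated briefly at the end of the appendix.

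There are two established approaches to the convergence of such minima. One is uniform convergence of the criterion. It is the approach of Oh and Berger, who appeal to Jennrich (1969) and Shao (1989), and of Jourdain and Lelong (2009) for Gaussian importance sampling; see Badowski (2015) for related minimization schemes. The other is one-sided convergence, or epi-convergence, which goes back to Wald (1949) and is developed in Geyer (1994), Hess (1996), Choirat, Hess and Seri (2003) and Shapiro (2013).

The first approach needs an integrable envelope, which the hypotheses of the theorem do not supply. The second needs no envelope for an average of nonnegative functions. The present criterion, however, has an average in its *denominator*, and Fatou's inequality bounds that average in the wrong direction. In this paper we follow the one-sided approach and remove the obstacle by adding a free constant inside the squares. One inequality then controls the numerator and the denominator together.

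Section 2 defines the criterion and describes the result. Section 3 outlines the argument and compares it with earlier ones. Section 4 contains the example, and Section 5 concludes. Formal statements and complete proofs are in the appendix.

## 2 The Matching Criterion for Mixture Importance Functions

### 2.1 Mixtures and Weights

Let $f:R^p\to[0,\infty)$ have a finite positive integral. Rescaling $f$ does not change a variation coefficient, so we assume $\int f(\theta)d\theta=1$.

Fix $m$ and the degrees of freedom $\alpha_1,\ldots,\alpha_m$. A parameter is a list $\lambda=\{(\varepsilon_i,\mu_i,T_i),\ i=1,\ldots,m\}$ with $\varepsilon_i>0$, $\sum_i\varepsilon_i=1$, $\mu_i\in R^p$ and $T_i$ nonsingular. Let $g_i$ be the density of $T_iz+\mu_i$ when $z$ has the standard multivariate $t$ distribution $\mathcal T_{\alpha_i}(0,I)$. Put

$$g(\theta,\lambda)=\sum_{i=1}^m\varepsilon_ig_i(\theta),\qquad w(\theta,\lambda)=\frac{f(\theta)}{g(\theta,\lambda)},\qquad W_i(z,\lambda)=w(T_iz+\mu_i,\lambda).$$

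The function $g$ is positive and jointly continuous. Write $E_i$ and $var_i$ for the mean and variance under $z\sim\mathcal T_{\alpha_i}(0,I)$. For every $\lambda$,

$$\sum_{i=1}^m\varepsilon_iE_iW_i=\int w(\theta,\lambda)g(\theta,\lambda)d\theta=1.\tag{2}$$

In particular, each $E_iW_i$ is finite.

### 2.2 The Criterion and its Estimate

By (2), the squared variation coefficient for stratified sampling with proportional allocation is

$$C(\lambda)=\sum_{i=1}^m\varepsilon_i\,var_i(W_i)\in[0,\infty].\tag{3}$$

Let $\mathbf z$ be a table whose $i$-th column $z_1^{(i)},z_2^{(i)},\ldots$ is i.i.d. $\mathcal T_{\alpha_i}(0,I)$. Let $\hat E_i$ denote the average over the first $N_i=[\varepsilon_iN]$ entries of that column, where $[\cdot]$ is the integer part. Define

$$\overline w_i=\hat E_iW_i,\qquad A_N(\lambda)=\sum_{i=1}^m\varepsilon_i\overline w_i,\qquad C_N(\lambda)=\frac{\sum_{i=1}^m\varepsilon_i\hat E_i(W_i-\overline w_i)^2}{A_N(\lambda)^2}.\tag{4}$$

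If some $N_i=0$ or $A_N(\lambda)=0$, set $C_N(\lambda)=\infty$. In the notation of Oh and Berger, $C$ is $CV^2(w;\lambda)$ and $C_N$ is $\hat{CV}^2(w;\lambda,\mathbf z,N)$.

Their formula (23) for $CV^2$ carries an extra rounding factor $\varepsilon_iN/N_i$ in the $i$-th term of (3). These factors tend to 1 uniformly on a compact parameter set, so keeping them does not affect the limit of the minimum.

### 2.3 The Result

The theorem of Oh and Berger assumes that

(i) $\lambda$ ranges over a compact set $\Lambda$;

(ii) $w$ is continuous in $\theta$ and $\lambda$;

(iii) $w(\theta,\lambda)\le h(\theta)$ for all $\lambda\in\Lambda$, where $\int h(\theta)f(\theta)d\theta<\infty$.

Its conclusion is that, if $\lambda_N$ minimizes $C_N$ over $\Lambda$, then with probability one

$$C_N(\lambda_N)\longrightarrow\min_{\lambda\in\Lambda}C(\lambda).\tag{5}$$

Theorem A.3 in the appendix, numbered to agree with theirs, proves (5) from (i) and almost everywhere continuity of $f$. Since (ii) makes $f=wg$ continuous, this contains the original theorem. It also covers approximate minimizers. These are worth allowing because $N_i$ jumps as $\varepsilon_i$ varies, so $C_N$ need not be continuous.

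## 3 Convergence of the Minimum

### 3.1 The Argument

- Step 1 (Upper bound). At a fixed $\lambda$, the strong law gives $C_N(\lambda)\to C(\lambda)$. Hence the estimated minimum is asymptotically no larger than the true one.

- Step 2 (Normalization). Divide the weights by $A_N$. Along a subsequence, the minimizers $\lambda_N$, the factors $1/A_N$, the normalized means $\overline w_i/A_N$ and the values $C_N(\lambda_N)$ have limits $\lambda$, $c$, $b_i$ and $L$. Only finite $L$ needs attention.

- Step 3 (Lower bound). For every real $s$,

$$C_N+s^2=\sum_{i=1}^m\varepsilon_i\hat E_i\left(\frac{W_i-\overline w_i}{A_N}+s\right)^2,\tag{6}$$

because the cross terms vanish. Fatou's inequality and (2) turn this into

$$L\ \ge\ \sum_{i=1}^m\varepsilon_iE_i(cW_i-b_i)^2+2s(c-1).$$

A linear function of $s$ that is bounded above has slope zero. Thus $c=1$, and then $L\ge C(\lambda)$.

### 3.2 Relation to Earlier Arguments

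The only earlier proof of (5) known to us is that of Oh and Berger, which refers its main steps to the literature. Written out, a proof along those lines needs integrable envelopes for $W_i$ and $W_i^2$, a covering argument for the uniform strong law, and a transfer of that law to the ratio (4), whose sample sizes depend on $\lambda$.

The envelopes are not available. Condition (iii) bounds $w(\theta,\lambda)$ with $\theta$ held fixed, whereas the algorithm holds $z$ fixed and moves $\theta=T_iz+\mu_i$ with $\lambda$. Section 4 shows that uniform convergence is in fact false under (i)–(iii).

The proof given here omits all three steps, and it does not need continuity of $C$. It uses only the ordinary strong law, monotone convergence and extraction of convergent subsequences.

Several ingredients are borrowed. Pairing a pointwise upper bound with a lower bound along convergent sequences is the usual scheme of epi-convergence. Lemma A.1 is known: it combines Varadarajan's (1958) theorem on empirical measures with the Fatou lemma for varying measures of Serfozo (1982) and Feinberg, Kasyanov and Zadoianchuk (2014). We prove it directly, by a monotone approximation like that of the last authors.

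Behind Step 3 is the familiar principle that bounded second moments force convergence of means. Obtaining such convergence by applying Fatou's lemma to an auxiliary nonnegative function is also classical; see Novinger (1972). The contribution here is the use of (6), in Lemma A.2, to identify the normalizing constant and bound the stratified variance at once.

## 4 An Example

Let $p=m=\alpha_1=1$ and $T_1=1$, and let $\lambda=\mu$ range over $\Lambda=[0,1]$. Then $g(\theta,\mu)=g_0(\theta-\mu)$, where $g_0$ is the standard Cauchy density. Put

$$v(\theta)=1+\sum_{k\ge2}k^2\max\{0,\ 1-k^4|\theta-k|\}.$$

The spikes have disjoint supports, and

$$\int v^2g_0\,d\theta\le1+\sum_{k\ge2}2k^{-4}(1+k^2)^2g_0(k-1)<\infty.$$

Let $f=vg_0/K$, where $K=\int vg_0\,d\theta$.

- **The original hypotheses hold**

Conditions (i) and (ii) are clear. For $0\le\mu\le1$, the ratio $g_0(\theta)/g_0(\theta-\mu)$ lies between $1/3$ and $3$, so

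$$\frac{v(\theta)}{3K}\le w(\theta,\mu)\le\frac{3v(\theta)}{K}.\tag{7}$$

Thus (iii) holds with $h=3v/K$. Moreover $C(\mu)\le\int wf\,d\theta\le\int hf\,d\theta$, so $C$ is bounded on $\Lambda$.

- **Uniform convergence fails**

Let $M_N=\max_{j\le N}z_j$. Since $P(z_1>x)\ge1/(2\pi x)$ for $x\ge1$,

$$P(M_N\le N^{2/3})\le\exp\{-N^{1/3}/(2\pi)\}.$$

By the Borel–Cantelli lemma, with probability one $M_N>N^{2/3}$ for all large $N$. Choose $\tilde\mu_N\in[0,1]$ so that $M_N+\tilde\mu_N$ is an integer. This moves the largest observation to the top of a spike, and (7) gives

$$A_N(\tilde\mu_N)\ge\frac{M_N^2}{3KN}\ge\frac{N^{1/3}}{3K}\longrightarrow\infty.$$

If $C_N(\tilde\mu_N)$ had a bounded subsequence, compactness and Lemma A.2 would give a further subsequence along which $A_N(\tilde\mu_N)\to1$. Hence $C_N(\tilde\mu_N)\to\infty$, and

$$\sup_{\mu\in\Lambda}|C_N(\mu)-C(\mu)|\longrightarrow\infty\quad\text{with probability one.}$$

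This contradicts the uniformity asserted for display (32) of Oh and Berger (1991). Their conclusion (5) nevertheless holds, by Theorem A.3.

## 5 Summary and Conclusions

On a compact set of $t$ mixtures, the minimum of the estimated matching criterion is strongly consistent for every almost everywhere continuous density $f$. The proof rests on the identity (6) and needs no domination condition.

The example indicates why the one-sided argument suits the problem. Some parameters may place a sample point on a spike of $f$ and ruin the estimate of $\int f(\theta)d\theta$. Such parameters also make the estimated variation coefficient large, so the minimization avoids them. The result concerns exact or approximate global minima, and says nothing about whether a particular numerical routine finds them.

## Appendix

**Lemma A.1** *Let $z_1,z_2,\ldots$ be i.i.d. with distribution $P$ on $R^p$. There is a single event of probability one on which the following holds. If $n_k\to\infty$, and $u_k,u:R^p\to[0,\infty)$ are measurable functions such that, for $P$-almost every $z$,*

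$$u_k(y)\to u(z)\quad\text{as } k\to\infty \text{ and } y\to z\text{ jointly},\tag{8}$$

*then*

$$\liminf_{k\to\infty}\frac1{n_k}\sum_{j=1}^{n_k}u_k(z_j)\ \ge\ \int u\,dP.\tag{9}$$

*In particular, $n_k$, $u_k$ and $u$ may depend on the sample.*

Proof: By the strong law, with probability one the sample frequency of each of the countably many half-open dyadic cubes converges to its probability. Work on this event.

For $r=1,2,\ldots$, divide $[-r,r)^p$ into dyadic cubes of side $2^{-r}$. On each such cube $B$ let $\ell_r=\inf\{u_k(y):k\ge r,\ y\in B\}$, and let $\ell_r=0$ outside $[-r,r)^p$. Then $u_k\ge\ell_r$ for $k\ge r$, and $\ell_r$ is a finite linear combination of indicators of cubes. So the left side of (9) is at least $\int\ell_r\,dP$. The $\ell_r$ increase with $r$, and by (8) they tend to $u$ almost everywhere. Monotone convergence gives (9). □

**Lemma A.2** *Suppose that $f$ is continuous almost everywhere. For almost every table $\mathbf z$ the following holds. If, along some sequence $N\to\infty$, parameters $\lambda_N$ converge to a parameter $\lambda$ and $C_N(\lambda_N)\to L<\infty$, then $A_N(\lambda_N)\to1$ along that sequence, and $C(\lambda)\le L$.*

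Proof: Take a table for which Lemma A.1 holds in every column. Below, sample quantities are evaluated at $\lambda_N$, whose mixing weights are $\varepsilon_{iN}$, and population quantities at $\lambda$, whose mixing weights are $\varepsilon_i$.

Since $\varepsilon_{iN}\to\varepsilon_i>0$, each $N_i\to\infty$. For almost every $z$, the function $f$ is continuous at $T_iz+\mu_i$, so $W_i(y,\lambda_N)\to W_i(z,\lambda)$ as $N\to\infty$ and $y\to z$. Lemma A.1 and (2) therefore give $\liminf A_N\ge1$.

It follows that $c_N=1/A_N$ is bounded for large $N$. The numbers $b_{iN}=\overline w_i/A_N$ are also bounded, being nonnegative with $\sum_i\varepsilon_{iN}b_{iN}=1$. Pass to any subsequence along which $c_N\to c$ and $b_{iN}\to b_i$ for all $i$. Then $\sum_i\varepsilon_ib_i=1$.

For each real $s$, the nonnegative functions $(c_NW_i(\cdot,\lambda_N)-b_{iN}+s)^2$ satisfy (8) with limit $(cW_i(\cdot,\lambda)-b_i+s)^2$. By (6), Lemma A.1 and (2), in that order,

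$$\begin{aligned}L+s^2&=\lim_N\sum_{i=1}^m\varepsilon_{iN}\hat E_i(c_NW_i-b_{iN}+s)^2\\&\ge\sum_{i=1}^m\varepsilon_iE_i(cW_i-b_i+s)^2\\&=\sum_{i=1}^m\varepsilon_iE_i(cW_i-b_i)^2+2s(c-1)+s^2.\end{aligned}$$

Thus $L\ge2s(c-1)$ for all $s$, which forces $c=1$. Taking $s=0$ now gives

$$L\ge\sum_{i=1}^m\varepsilon_iE_i(W_i-b_i)^2\ge\sum_{i=1}^m\varepsilon_i\,var_i(W_i)=C(\lambda).$$

Finally, every limit point of the bounded sequence $c_N$ equals 1, so $A_N\to1$. □

**Theorem A.3** *In the setting of Section 2, suppose that $\Lambda$ is a nonempty compact set of parameters and that $f$ is continuous almost everywhere. Then $C$ attains its infimum $C^*\in[0,\infty]$ on $\Lambda$. With probability one, every sequence $\lambda_N\in\Lambda$ with*

$$C_N(\lambda_N)\le\inf_{\lambda\in\Lambda}C_N(\lambda)+o(1)\tag{10}$$

*satisfies $C_N(\lambda_N)\to C^*$, and all its limit points minimize $C$ over $\Lambda$.*

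Proof: Fix $\lambda\in\Lambda$ with $C(\lambda)<\infty$. The strong law for $W_i$ and $W_i^2$, together with (2), gives $C_N(\lambda)\to C(\lambda)$ almost surely. Applying this to countably many $\lambda$ whose values approach $C^*$, we obtain

$$\limsup_{N\to\infty}\ \inf_{\lambda\in\Lambda}C_N(\lambda)\le C^*\tag{11}$$

almost surely. If $C^*=\infty$, then (11) is trivial.

Fix a table for which (11) and Lemma A.2 hold, and let $\lambda_N$ satisfy (10). Such sequences always exist. By compactness, every subsequence has a further subsequence along which $\lambda_N\to\lambda\in\Lambda$ and $C_N(\lambda_N)\to L\in[0,\infty]$. Then

$$C^*\le C(\lambda)\le L\le C^*.$$

The middle inequality is Lemma A.2, or is trivial if $L=\infty$. The last follows from (10) and (11). Hence $C(\lambda)=L=C^*$ for every such subsequence, which proves all the assertions. □

For completeness we add the normality result, Theorem A.2 of Oh and Berger (1991). It is not used above. The proof is the standard delta method, and no novelty is claimed for it.

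**Theorem A.4** *Fix a mixture $g=\sum_i\varepsilon_ig_i$ of arbitrary densities, with all $\varepsilon_i>0$ and with $g>0$ wherever $f>0$. Suppose that $X=(\varphi w,w)'$ has mean $\xi_i$ and finite covariance matrix $V_i$ under $g_i$. Let $\bar X_i$ be its average over $n_i$ draws from $g_i$, all draws being independent, where $n=\sum_in_i$ and $n_i/n\to\rho_i>0$. Put*

$$\bar X=\sum_i\varepsilon_i\bar X_i,\qquad\xi=\sum_i\varepsilon_i\xi_i,\qquad\Sigma_n=\sum_i\varepsilon_i^2V_i/n_i.$$

*If $H$ is measurable and differentiable at $\xi$ with Jacobian $D$, and $D\Sigma_nD'$ is nonsingular, then as $n\to\infty$,*

$$(D\Sigma_nD')^{-1/2}\,(H(\bar X)-H(\xi))\longrightarrow N(0,I)\quad\text{in distribution.}$$

Proof: Since $E|\bar X-\xi|^2=\operatorname{tr}\Sigma_n=O(1/n)$, differentiability gives

$$\sqrt n\,(H(\bar X)-H(\xi))=\sum_i\varepsilon_i\sqrt n\,D(\bar X_i-\xi_i)+o_P(1).$$

By the central limit theorem and independence, the right side tends to $N(0,S)$, where $S=\sum_i\varepsilon_i^2DV_iD'/\rho_i=\lim nD\Sigma_nD'$. The matrices $S$ and $D\Sigma_nD'$ are positive combinations of the same nonnegative definite matrices, so $S$ is also nonsingular. Multiplying by $(nD\Sigma_nD')^{-1/2}\to S^{-1/2}$ completes the proof. □
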